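\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\RIF}{\mathrm{RIF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Rescaled Influence Functions Are Instance-Optimal:\\ Additive Data Attribution Without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Could another additive data attribution be much more accurate than rescaled influence functions (RIF)? Rubinstein and Hopkins proved that RIF approximates the Newton step when the samples are pairwise incoherent and few of them are removed. We give a guarantee that needs neither condition. For every convex problem and every $k$, the worst-case error of RIF over removals of at most $k$ samples, in the Hessian norm, is at most $15\sqrt{C_R}$ times that of the best additive model for that problem. Here $1-1/C_R$ bounds the leverage scores. For a single evaluation function we prove a similar bound with a squared-logarithmic factor, along with the optimal form of the original theorem. Both factors are tight up to constants. We also give a closed-form modification of RIF that competes with all additive models tuned to one removal size, and we extend the guarantee to exact retraining of logistic regression.
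\end{abstract}

\section{Introduction}

An \emph{additive data attribution} gives each training sample a score, and predicts the effect of deleting a set $T$ by adding the scores of its members. Influence functions, linear datamodels \cite{IPE22} and rescaled influence functions (RIF) all have this form. Rubinstein and Hopkins \cite{RH25} found that RIF stays accurate in high dimension, where influence functions do not. Their main theorem compares RIF with the Newton step (NS), which equals retraining for quadratic losses. For an evaluation function $f$ and $|T|=k$, it states that
\begin{equation}\label{eq:old}
|\ip{\nabla f,\NS(T)-\RIF(T)}|\le k^2\eta(1+2C_R)(\varepsilon+C_RC_\ell\delta)
\qquad\text{if } k\le \frac1{2\delta C_R}.
\end{equation}
The parameter $C_R$ controls leverage, and $\delta,\varepsilon$ bound the interaction between any two samples (see Section~\ref{sec:theory}). The same authors later proved rates for logistic regression with Gaussian features \cite{RH26}.

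Results of this kind need conditions on the data, because samples can interact so strongly that no additive rule works. They leave open whether RIF can fail for any other reason.

\begin{quote}\centering
\emph{\textbf{Instance Optimality:} If some additive attribution is accurate on a dataset, must RIF be accurate on it too?}
\end{quote}

We show that the answer is yes.
\begin{itemize}
\item In the Hessian norm, RIF is within a factor $15\sqrt{C_R}$ of the best additive model (Theorem~\ref{thm:norm}). There is no incoherence assumption, and no dependence on the dimension, the sample size or $k$.
\item For a single $f$, we bound the left side of \eqref{eq:old} for every $k$, both explicitly and in terms of the best additive error (Theorem~\ref{thm:scalar}). This implies \eqref{eq:old}, with the optimal constant and range of $k$ (Corollary~\ref{cor:sharp}). Theorem~\ref{thm:tight} gives matching lower bounds.
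\item If $|T|$ is known in advance, other additive models can beat RIF. A size-aware version of RIF restores instance optimality, for worst-case and random sets at once (Theorem~\ref{thm:slice}).
\item For logistic regression on arbitrary data, summed leave-one-out effects are nearly optimal for predicting exact retraining, provided logits move by a bounded amount (Theorem~\ref{thm:logistic}).
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:defs} defines the estimators and Section~\ref{sec:examples} gives three examples. The results are stated in Section~\ref{sec:theory} and discussed in Sections~\ref{sec:related} and~\ref{sec:discussion}. The appendices contain the proofs.

\subsection{Newton Steps, Additive Models, and Size-Aware Rescaling}\label{sec:defs}

Let $\hat\theta\in\R^d$ minimize $\sum_{i=1}^n\ell_i(\theta)$. Write $g_i=\nabla\ell_i(\hat\theta)$, $H_i=\nabla^2\ell_i(\hat\theta)$ and $H=\sum_iH_i$, and note that $\sum_i g_i=0$. For $S\subseteq[n]$ put $g_S=\sum_{i\in S}g_i$, $H_S=\sum_{i\in S}H_i$ and $H_{-S}=H-H_S$. We abbreviate $\{i\}$ to $i$ and $\nabla f(\hat\theta)$ to $\nabla f$. Logarithms are natural.

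\paragraph{Newton Steps and RIF}
We record estimates as displacements from $\hat\theta$:
\[
\NS(S)=H_{-S}^{-1}g_S,\qquad \RIF_i=H_{-i}^{-1}g_i,\qquad \RIF(S)=\sum_{i\in S}\RIF_i .
\]

\paragraph{Additive Models}
An \emph{additive model} is any function $L(S)=v_0+\sum_{i\in S}v_i$, with vector or scalar values. With $\|v\|_H^2=v^\top Hv$, our benchmarks are
\[
\OPT(T)=\min_L\max_{S\subseteq T}\|\NS(S)-L(S)\|_H,\qquad
\OPT_k=\min_L\max_{|S|\le k}\|\NS(S)-L(S)\|_H .
\]
The minimizing $L$ may depend on the data in any way, and need not be efficiently computable.

\paragraph{Size-Aware RIF}
For a removal size $k\le n/2$, with $n\ge3$, let $q=\frac{k-1}{n-2}$ and $G_i=(1-q)H_{-i}+qH_i$. Define
\begin{equation}\label{eq:srif}
V=\Big(H-q\sum_iH_iG_i^{-1}H_i\Big)^{-1}\sum_iH_iG_i^{-1}g_i,\qquad
\RIF^{(k)}_i=G_i^{-1}(g_i+qH_iV),
\end{equation}
and $\RIF^{(k)}(T)=\sum_{i\in T}\RIF_i^{(k)}$. At $k=1$ this is RIF. When the $H_i$ have rank one, the Sherman--Morrison formula gives all $n$ scores in $O(nd^2+d^3)$ operations, as for RIF.

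\section{Worked Examples}\label{sec:examples}

\paragraph{Duplicates}
Two identical samples of leverage $h$ force $\delta\ge h$. In high dimension $h$ is typically of constant order. A single duplicate then confines \eqref{eq:old} to bounded $k$, however large $n$ is.

\paragraph{Summing Single Effects Can Be Far From Optimal}
Let $F(\emptyset)=0$ and $F(S)=1$ otherwise. Then $F$ is within $1/2$ of a constant, but summing its single-sample effects gives error $k-1$ on a set of size $k$. Instance optimality must therefore come from the structure of the learning problem.

\paragraph{A Known Removal Size}
Take $d=1$, $H_1=\frac12$ and $g_1=1$, and let the other samples have $H_i=\frac1{2(n-1)}$ and $g_i=-\frac1{n-1}$. For $|T|=k=n/2$, direct substitution gives the following limits as $n\to\infty$. Here DRIF is the estimator $\frac n{n-k}\RIF$ of \cite{RH26}.
\[
\begin{array}{c|cccc}
 &\NS&\RIF&\mathrm{DRIF}&\RIF^{(k)}\\\hline
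1\in T&2&3/2&3&2\\
1\notin T&-2/3&-1/2&-1&-2/3
\end{array}
\]
On sets of this size NS is exactly additive. RIF and DRIF both miss it, and $\RIF^{(k)}$ recovers it.

\section{Theoretical Results}\label{sec:theory}

We make two standing assumptions.

\begin{assumption}[Convexity]\label{a:convex}
Every $H_i$ is positive semidefinite, and $H_{-T}\succ0$ for the removal sets $T$ under discussion, so that the Newton step exists.
\end{assumption}

\begin{assumption}[Bounded Leverage]\label{a:lev}
$H_i\preceq(1-1/C_R)H$ for every sample $i$ that may be removed.
\end{assumption}

Given the first assumption, the second always holds for some finite $C_R\ge1$. The bound \eqref{eq:old} also requires, for all $i\ne j$,
\begin{equation}\label{eq:inc}
\begin{gathered}
\|H^{-1/2}g_i\|\le C_\ell,\qquad \|H_i^{1/2}H^{-1}\nabla f\|\le\eta,\\
\|H_i^{1/2}H^{-1}H_j^{1/2}\|\le\delta,\qquad \|H_i^{1/2}H^{-1}g_j\|\le\varepsilon .
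\end{gathered}
\end{equation}
Unmarked norms are Euclidean or operator norms. We assume \eqref{eq:inc} only where we say so.

\begin{theorem}[Instance Optimality of RIF]\label{thm:norm}
Under Assumptions~\ref{a:convex} and~\ref{a:lev}, every $T$ satisfies
\[
\|\NS(T)-\RIF(T)\|_H\le15\sqrt{C_R}\;\OPT(T).
\]
Consequently, for every $k$,
\[
\OPT_k\le\max_{|T|\le k}\|\NS(T)-\RIF(T)\|_H\le15\sqrt{C_R}\;\OPT_k .
\]
\end{theorem}

The proof substitutes a competing model into the Newton equations. The residual is a quadratic polynomial in the indicator vector of the removed set. Averaging it over random subsets of $T$ lets us compare the competitor with RIF without inverting $H_{-T}$.

Theorem~\ref{thm:norm} treats all evaluation functions together, but one particular $f$ may be much easier to predict. Fix $f$ and $T$, and let
\[
\err(S)=\ip{\nabla f,\NS(S)-\RIF(S)},\qquad
E_f=\min_L\max_{S\subseteq T}|\ip{\nabla f,\NS(S)}-L(S)| .
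\]
Choose any factorizations $H_i=X_i^\top X_i$, and put $Y_i=(I-X_iH^{-1}X_i^\top)^{-1/2}X_i$. Let $A$ be the block matrix indexed by $T$ with $A_{ii}=0$ and $A_{ij}=Y_iH^{-1}Y_j^\top$ for $i\neq j$. The matrix $\Sigma=I-A$ is positive definite exactly when $H_{-T}$ is. In least squares with i.i.d.\ noise, it is the correlation matrix of the residuals in $T$. Let $\lambda_-,\lambda_+$ be its extreme eigenvalues, and set
\[
\alpha=(Y_jH^{-1}\nabla f)_{j\in T},\qquad \beta(S)=(Y_j\RIF(S\setminus j))_{j\in S},
\]
\[
\kappa=\frac{\lambda_+}{\lambda_-},\qquad M=\frac{\|\alpha\|}{\lambda_-}\max_{S\subseteq T}\|\beta(S)\| .
\]

\begin{theorem}[Accuracy for One Evaluation Function]\label{thm:scalar}
Under Assumption~\ref{a:convex}, $E_f\le M$ and
\[
|\err(T)|\le\min\Big\{M,\ \ \kappa\,E_f\big(5+\log(M/E_f)\big)^2\Big\}.
\]
The second expression is read as $0$ when $E_f=0$.
\end{theorem}

\begin{corollary}[The Optimal Bound Under Incoherence]\label{cor:sharp}
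Assume also \eqref{eq:inc}. Let $|T|=k$ and suppose $\zeta=(k-1)\delta C_R<1$. Then $\kappa\le\frac{1+\zeta}{1-\zeta}$ and
\begin{equation}\label{eq:sharp}
|\err(T)|\le M\le\frac{k(k-1)\,C_R\,\eta\,\gamma}{1-\zeta},\qquad
\gamma=\varepsilon+\sqrt{C_R(C_R-1)}\,C_\ell\delta .
\end{equation}
If instead a fraction $w_i\in[0,1]$ of each loss is removed and $\sum_iw_i\le k$, the same holds with $k$ in place of $k-1$.
\end{corollary}

For $k\le1/(2\delta C_R)$ the bound is at most $2k^2C_R\eta\gamma$, which implies \eqref{eq:old}.\footnote{In the appendix of \cite{RH25}, the product of the three estimates for the higher-order term contains a factor $k$ that is absent from the final display. Our argument is independent of that proof and confirms the stated bound.} In that range $\kappa\le3$, so the error is also at most $3E_f(5+\log(M/E_f))^2$.

\begin{theorem}[Tightness]\label{thm:tight}
There are problems with convex quadratic losses as follows.
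\begin{enumerate}
\item[(a)] For every $k\ge3$, one with $|T|=k$, $C_R=k+1$ and $\|\NS(T)-\RIF(T)\|_H\ge\frac14\sqrt{C_R}\,\OPT(T)>0$.
\item[(b)] For every $\kappa>1$, problems with that condition number, with $|T|\delta C_R\le\kappa-1$ and $M/E_f$ arbitrarily large, in which $|\err(T)|\ge\frac{\kappa-1}{10}E_f(5+\log(M/E_f))^2>0$.
\item[(c)] For all $k\ge2$, $C_R>1$ and $0<\delta<1-1/C_R$ with $\zeta<1$, one with $\eta,\gamma>0$ and equality throughout \eqref{eq:sharp}.
\end{enumerate}
\end{theorem}

\paragraph{Interpreting Theorems~\ref{thm:norm} and~\ref{thm:scalar}}
A uniform error bound over sets of size at most $k$, proved for any additive method under any data model, transfers to RIF. The theorems also give lower bounds for all such methods. Expanding $H_{-S}\RIF(S)$ shows that
\begin{equation}\label{eq:id}
\NS(S)-\RIF(S)=H_{-S}^{-1}\sum_{j\in S}H_j\RIF(S\setminus j).
\end{equation}
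Let $\Gamma_k=\max_{|T|\le k}\|H^{-1/2}\sum_{j\in T}H_j\RIF(T\setminus j)\|$, and suppose $H_{-T}\succeq H/C_k$ for $|T|\le k$. By \eqref{eq:id}, the worst-case error of RIF lies between $\Gamma_k$ and $C_k\Gamma_k$. Hence
\[
\frac{\Gamma_k}{15\sqrt{C_R}}\le\OPT_k\le C_k\Gamma_k .
\]
For bounded $C_k$, this one sum of pairwise interactions determines the best additive error up to constants.

For generalized linear models, the explicit bound $M$ also gives accuracy on sets of size proportional to $n$, on every dataset with bounded $C_R$.

\begin{corollary}[Accuracy Within a Bounded Number of Classes]\label{cor:paving}
Suppose the removable samples have $H_i=x_ix_i^\top$ and $g_i=r_ix_i$. Take $X_i=x_i^\top$ and $b_i=r_i(1-x_i^\top H^{-1}x_i)^{-1/2}$. For every $\tau\in(0,1)$, these samples can be partitioned into $O((C_R/\tau)^4)$ classes so that, for every $f$ and every subset $T$ of a class, with $b=(b_i)_{i\in T}$,
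\[
\ip{\nabla f,\RIF(T)}=\ip{\alpha,b}\qquad\text{and}\qquad|\err(T)|\le\frac{\tau}{1-\tau}\|\alpha\|\|b\| .
\]
\end{corollary}

\paragraph{Removal Sets of a Known Size}
The benchmark $\OPT_k$ asks one model to serve all sizes up to $k$. Datamodels and DRIF are tuned to a single size, and the estimator \eqref{eq:srif} competes with them as well. Below, $T$ ranges over sets of size exactly $k$, and $\E$ is the uniform average over these sets.

\begin{theorem}[Instance Optimality at a Fixed Size]\label{thm:slice}
Let $2\le k\le n/2$. Under Assumptions~\ref{a:convex} and~\ref{a:lev}, $\RIF^{(k)}$ is well defined, and it minimizes $\E\|\NS(T)-L(T)\|_{H_{-T}}^2$ over additive models $L$. For every additive $L$,
\begin{align*}
\big(\E\|\NS(T)-\RIF^{(k)}(T)\|_H^2\big)^{1/2}&\le4\sqrt{C_R}\,\big(\E\|\NS(T)-L(T)\|_H^2\big)^{1/2},\\
\max_T\|\NS(T)-\RIF^{(k)}(T)\|_H&\le350\,C_R\,\max_T\|\NS(T)-L(T)\|_H .
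\end{align*}
\end{theorem}

\paragraph{Exact Retraining}
Now let $\ell_j(\theta)=\log(1+e^{\ip{x_j,\theta}})-y_j\ip{x_j,\theta}$, with arbitrary $x_j\in\R^d$ and $y_j\in\{0,1\}$. We allow a ridge penalty, which is included in $H$ and never removed. Suppose that for each $S\subseteq T$ the leave-$S$-out loss has a minimizer $\hat\theta+\Delta(S)$. Put $\Delta^{\rm add}(S)=\sum_{i\in S}\Delta(i)$. Call a function $F$ \emph{$B$-bounded} if $|\ip{x_j,F(S)}|\le B$ for all $j\in[n]$ and $S\subseteq T$.

\begin{theorem}[Retraining of Logistic Regression]\label{thm:logistic}
Let Assumptions~\ref{a:convex} and~\ref{a:lev} hold, and let $B\ge1$. Let $L$ be additive with $L(\emptyset)=0$, and suppose $\Delta$, $\Delta^{\rm add}$ and $L$ are $B$-bounded. Put $E=\max_{S\subseteq T}\|\Delta(S)-L(S)\|_H$ and $M_\Delta=\max_{S\subseteq T}\|\Delta(S)\|_H$. Then, for an absolute constant $C$,
\[
\|\Delta(T)-\Delta^{\rm add}(T)\|_H\le Ce^{4B}C_R\,E\log^2(e+M_\Delta/E).
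\]
\end{theorem}

The same bound holds for $\|\Delta(T)-\RIF(T)\|_H$ after adding $\|\sum_{i\in T}(\Delta(i)-\RIF_i)\|_H$. This term is needed already for $|T|=1$, where $E$ can be zero.

\section{Related Work}\label{sec:related}

The one-step approximation to leave-one-out effects goes back to Pregibon \cite{Pre81}. High-dimensional analyses include \cite{RM20,TZGM26}. Sums of exact or one-step leave-one-out effects are studied in \cite{KZC21,HBN24,HHZM24,RH25}, and \cite{HHZM24} also expands group effects in least squares as a Neumann series. Group bounds for ordinary influence functions appear in \cite{GSL19,KATL19}.

The closest works are \cite{RH25,RH26}. For Gaussian logistic regression with $k,d\ll\sqrt n$, the second proves $\max_{|T|=k}\|\NS(T)-\RIF(T)\|=\widetilde O((kd+k^2)/n^2)$, and shows that DRIF improves on RIF for large random sets. Its lower bounds concern particular estimators in that model. Ours concern all additive estimators on every dataset.

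Ilyas et al.\ \cite{IPE22} relate datamodels to the multilinear extension, and Saunshi et al.\ \cite{SGBA22} study the best mean-square additive fit by Fourier analysis. Gunn \cite{Gun26} gives up additivity and sketches higher Taylor coefficients. For a general set function within $E$ of an additive one, polynomially many queries cannot guarantee an additive fit better than $\widetilde\Omega(E\sqrt n)$ \cite{CDDK15,FFT17}. For Newton steps, the $n$ single-sample values suffice, with no such loss.

Our tools are classical. Bounding sensitivity through Markov's inequality is due to Nisan and Szegedy \cite{NS94}; see \cite{FHKL14} for bounded functions. The mean-square part of Theorem~\ref{thm:slice} is a Galerkin argument in the style of C\'ea \cite{Cea64}, and its worst-case part uses the Bernoulli--Laplace chain \cite{DS87}. Theorem~\ref{thm:tight}(b) uses Chebyshev--Markov rational functions \cite{BE95}. Corollary~\ref{cor:paving} rests on the paving theorem of \cite{MSS15}, and our comparison of logistic Hessians follows \cite{Bac10}.

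\section{Discussion and Conclusion}\label{sec:discussion}

\paragraph{Limitations}
Instance optimality is a relative guarantee: if samples interact strongly, RIF fails along with every other additive model. We do not know whether the factor $C_R$ in Theorem~\ref{thm:slice} can be lowered to $\sqrt{C_R}$, or whether the factors in Theorem~\ref{thm:logistic} are tight. The examples in Theorem~\ref{thm:tight}(b) use Hessians of growing rank, so a smaller power of the logarithm may suffice in rank one. We report no experiments.

\paragraph{Conclusion}
When leverage is bounded away from one, RIF matches the best additive approximation of the Newton step up to a constant factor in the Hessian norm. When the removal size is known, $\RIF^{(k)}$ does the same. Any larger gain in these metrics requires a model that is not additive.

\begin{thebibliography}{KATL19}\small
\bibitem[Bac10]{Bac10} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 2010.
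\bibitem[BE95]{BE95} P. Borwein, T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem[CDDK15]{CDDK15} F. Chierichetti, A. Das, A. Dasgupta, R. Kumar. Approximate modularity. FOCS 2015.
\bibitem[C\'ea64]{Cea64} J. C\'ea. Approximation variationnelle des probl\`emes aux limites. \emph{Ann. Inst. Fourier}, 1964.
\bibitem[DS87]{DS87} P. Diaconis, M. Shahshahani. Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.}, 1987.
\bibitem[FFT17]{FFT17} U. Feige, M. Feldman, I. Talgam-Cohen. Approximate modularity revisited. STOC 2017.
\bibitem[FHKL14]{FHKL14} Y. Filmus, H. Hatami, N. Keller, N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. arXiv:1404.3396.
\bibitem[GSL+19]{GSL19} R. Giordano, W. Stephenson, R. Liu, M. Jordan, T. Broderick. A Swiss army infinitesimal jackknife. AISTATS 2019.
\bibitem[Gun26]{Gun26} S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328.
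\bibitem[H+24]{HBN24} J. Huang et al. Approximations to worst-case data dropping: unmasking failure modes. arXiv:2408.09008.
\bibitem[HHZM24]{HHZM24} Y. Hu, P. Hu, H. Zhao, J. Ma. Most influential subset selection: challenges, promises, and beyond. arXiv:2409.18153.
\bibitem[IPE+22]{IPE22} A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc, A. Madry. Datamodels: predicting predictions from training data. arXiv:2202.00622.
\bibitem[KATL19]{KATL19} P. W. Koh, K.-S. Ang, H. Teo, P. Liang. On the accuracy of influence functions for measuring group effects. NeurIPS 2019.
\bibitem[KZC21]{KZC21} N. Kuschnig, G. Zens, J. Crespo Cuaresma. Hidden in plain sight: influential sets in linear models. CESifo working paper, 2021.
\bibitem[MSS15]{MSS15} A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 2015.
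\bibitem[NS94]{NS94} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 1994.
\bibitem[Pre81]{Pre81} D. Pregibon. Logistic regression diagnostics. \emph{Ann. Statist.}, 1981.
\bibitem[RH25]{RH25} I. Rubinstein, S. B. Hopkins. Rescaled influence functions: accurate data attribution in high dimension. arXiv:2506.06656.
\bibitem[RH26]{RH26} I. Rubinstein, S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. ICML 2026; arXiv:2512.12572.
\bibitem[RM20]{RM20} K. Rahnama Rad, A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B}, 2020.
\bibitem[Saa03]{Saa03} Y. Saad. \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed. SIAM, 2003.
\bibitem[SGBA22]{SGBA22} N. Saunshi, A. Gupta, M. Braverman, S. Arora. Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072.
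\bibitem[Tre13]{Tre13} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[TZGM26]{TZGM26} H. Tong, H. Zou, S. Ghosh, A. Maleki. Understanding what TRAK gets right and wrong: a theory of data attribution. arXiv:2602.01312.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:norm}}

In all proofs we write $K=C_R$ and change coordinates by $\theta\mapsto H^{1/2}\theta$, so that $H=I$. A set function has \emph{degree} at most $r$ if it is a polynomial of degree at most $r$ in the indicators $\mathbf 1[i\in S]$. Let $S_t$ contain each element of $T$ independently with probability $t$, and put
\[
\partial F(S)=\sum_{i\in S}\big(F(i)-F(\emptyset)\big).
\]
We use three standard facts, proved at the end of this appendix.

\begin{lemma}\label{lem}
\begin{enumerate}
\item[(i)] For any vectors $b_i$, $\|\sum_iH_ib_i\|^2\le\sum_i\|H_i^{1/2}b_i\|^2\le\sum_i\|b_i\|^2$.
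\item[(ii)] If $F$ has degree at most $r$, then $\E F(S_t)$ is a polynomial in $t$ of degree at most $r$, with value $F(\emptyset)$ and derivative $\partial F(T)$ at $t=0$. Moreover, $\|\partial F(T)\|\le2r^2\max_{S\subseteq T}\|F(S)\|$.
\item[(iii)] If every subset sum of $(z_i)_{i\in T}$ has norm at most $Z$, then $\sum_{i\in T}\|z_i\|^2\le4Z^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $L$ attain $E=\OPT(T)$, and put $D=L-\NS$. The residual
\[
\rho(S)=(I-H_S)D(S)=(I-H_S)L(S)-g_S
\]
has degree at most $2$ and norm at most $E$ on subsets of $T$. Also $L(T)-\RIF(T)=D(\emptyset)+\partial D(T)$.

Fix a unit vector $a$. Let $y_i=(I-H_i)^{-1}H_ia$ and $y_S=\sum_{i\in S}y_i$, and define
\[
\phi(t)=\E\ip{a,\rho(S_t)},\qquad\psi(t)=\E\ip{y_{S_t},\rho(S_t)} .
\]
These polynomials have degrees at most $2$ and $3$, and $\psi(0)=0$. Since $(I-H_i)(a+y_i)=a$, we have $\ip{a+y_i,\rho(i)}=\ip{a,D(i)}$. Lemma~\ref{lem}(ii) therefore gives
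\begin{equation}\label{eq:dual}
\ip{a,L(T)-\RIF(T)}=\phi(0)+\phi'(0)+\psi'(0).
\end{equation}

\textbf{Bounding the Quadratic Term.}
We have $|\phi|\le E$ on $[0,1]$, so
\[
|\phi(0)+\phi'(0)|=|-2\phi(0)+4\phi(1/2)-\phi(1)|\le7E .
\]

\textbf{Bounding the Cubic Term.}
We have $\ip{y_S,\rho(S)}=\ip{(I-H_S)y_S,D(S)}$ and
\[
(I-H_S)y_S=\sum_{j\in S}H_j(a-y_{S\setminus j}).
\]
The event $j\in S_t$ is independent of $y_{S_t\setminus j}$. Apply Lemma~\ref{lem}(i), and split each second moment into squared mean and variance:
\[
\E\|(I-H_{S_t})y_{S_t}\|^2\le t\sum_{j\in T}\|H_j^{1/2}(a-ty_{T\setminus j})\|^2+t^2\sum_{i,j\in T,\ i\ne j}\|H_j^{1/2}y_i\|^2 .
\]
Because $\sum_{j\in T\setminus i}H_j\preceq I-H_i$, the last sum is at most
\[
\sum_{i\in T}\ip{y_i,(I-H_i)y_i}\le K\sum_{i\in T}\ip{a,H_ia}\le K .
\]
For the first sum, write $y_i=H_i^{1/2}b_i$ with $b_i=(I-H_i)^{-1}H_i^{1/2}a$. The stacked vector $b$ has norm at most $K$. The block matrix $P=(H_j^{1/2}H_i^{1/2})_{j,i\in T}$ and its block diagonal $P_0$ both lie between $0$ and $I$. So $(H_j^{1/2}y_{T\setminus j})_j=(P-P_0)b$ has norm at most $K$, and the first sum is at most $(1+tK)^2$. By Cauchy--Schwarz,
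\[
|\psi(t)|\le E\sqrt{t\big((1+tK)^2+tK\big)} .
\]
Thus the quadratic $u(x)=\psi(x/K)/(x/K)$ satisfies $|u(x)|\le E\sqrt{K(x^{-1}+3+x)}$ on $(0,1]$. Interpolating at three points,
\[
|\psi'(0)|=|u(0)|=\Big|\tfrac{25}{18}u(\tfrac1{10})-\tfrac12u(\tfrac12)+\tfrac19u(1)\Big|
\le\Big(\tfrac{25}{18}\sqrt{13.1}+\tfrac12\sqrt{5.5}+\tfrac19\sqrt5\Big)\sqrt KE\le7\sqrt KE .
\]

\textbf{Summary.}
Since $a$ was arbitrary, \eqref{eq:dual} gives $\|L(T)-\RIF(T)\|\le(7+7\sqrt K)E$. Adding $\|D(T)\|\le E$ proves the first claim. The second follows because RIF is additive and $\OPT(T)\le\OPT_k$ for $|T|\le k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
(i) The map $v\mapsto(H_i^{1/2}v)_i$ is a contraction. Apply its adjoint to $(H_i^{1/2}b_i)_i$.

(ii) In the multilinear expansion of $F$, a monomial of degree $j$ has expectation $t^j$, and the linear coefficients are $F(i)-F(\emptyset)$. Markov's inequality \cite{BE95} says that a real polynomial $p$ of degree at most $r$ has $|p'(0)|\le2r^2\max_{[0,1]}|p|$. Apply it to $\ip{a,\E F(S_t)}$ for each unit vector $a$.

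(iii) For independent uniform signs, $\sum_i\|z_i\|^2=\E\|\sum_i\pm z_i\|^2$. Each signed sum is a difference of two subset sums.
\end{proof}

\section{Proof of Theorem~\ref{thm:scalar} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
\textbf{An Exact Formula.}
For $S\subseteq T$, stack the $X_i$ with $i\in S$ into a matrix $X$, so that $H_S=X^\top X$. Let $\Sigma_S$ and $\alpha_S$ be the restrictions of $\Sigma$ and $\alpha$ to $S$. If $\Lambda$ is the block diagonal of $I-XX^\top$, then $I-XX^\top=\Lambda^{1/2}\Sigma_S\Lambda^{1/2}$. In particular, $\Sigma_S\succ0$ exactly when $I-X^\top X\succ0$. Combining \eqref{eq:id} with $X(I-X^\top X)^{-1}=(I-XX^\top)^{-1}X$ gives
\[
\err(S)=\alpha_S^\top\Sigma_S^{-1}\beta(S).
\]
The spectrum of $\Sigma_S$ lies in $[\lambda_-,\lambda_+]$, so $|\err(S)|\le M$ for all $S\subseteq T$.

Since RIF is additive, $E_f$ is also the uniform distance from $\err$ to the additive models. Hence $E_f\le M$. If $E_f=0$, then $\err$ is additive and vanishes on sets of size at most one, so it is zero. Assume now that $E_f>0$, and choose an additive $L$ with $|\err-L|\le E_f$ on subsets of $T$.

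\textbf{A Low-Degree Approximation.}
For each $m\ge1$ there is a polynomial $p$ of degree less than $m$ with
\[
|1-xp(x)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^m\le2e^{-2m/\sqrt\kappa}\qquad(\lambda_-\le x\le\lambda_+).
\]
This is the standard Chebyshev estimate \cite[Section 6.11]{Saa03}. Take $m=\lceil\frac{\sqrt\kappa}2\log(2M/E_f)\rceil$, and put $F(S)=\alpha_S^\top p(\Sigma_S)\beta(S)$. Then $|F-\err|\le2e^{-2m/\sqrt\kappa}M\le E_f$.

The expression $\alpha_S^\top\Sigma_S^r\beta(S)$ is a sum, over $r+2$ indices in $S$, of terms that do not depend on $S$. So $F$ has degree at most $m+1$. Also $\beta(S)=0$ for $|S|\le1$, so $\partial F=0$. By Lemma~\ref{lem}(ii),
\[
|\partial L(T)|=|\partial(L-F)(T)|\le4(m+1)^2E_f .
\]
As $L(T)=L(\emptyset)+\partial L(T)$ and $|L(\emptyset)|\le E_f$, we get $|\err(T)|\le(2+4(m+1)^2)E_f$. Put $x=\log(M/E_f)\ge0$. Then $2(m+1)\le\sqrt\kappa(4.7+x)$ and $2+\kappa(4.7+x)^2\le\kappa(5+x)^2$, which finishes the proof.
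\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
We treat weights directly. Let $T$ be the support of $w$, and $k'=\max_{j\in T}\sum_{i\ne j}w_i$. Then $k'\le k$, and $k'=k-1$ for the removal of a $k$-set. Apply Theorem~\ref{thm:scalar} to the samples $w_i\ell_i$ with factors $\sqrt{w_i}X_i$. The remainders $(1-w_i)\ell_i$ are never removed. The norms in \eqref{eq:inc} do not change when $X_i$ replaces $H_i^{1/2}$.

The RIF scores $u_i=(I-w_iH_i)^{-1}w_ig_i$ satisfy $\|X_iu_i\|\le\sqrt{1-1/K}\,KC_\ell$. Since $u_i=w_i(g_i+X_i^\top X_iu_i)$, we get $\|X_ju_i\|\le w_i\gamma$ for $j\ne i$. Each factor $(I-w_iX_iX_i^\top)^{-1/2}$ has norm at most $\sqrt K$. Therefore
\[
\|\alpha\|\le\sqrt{kK}\,\eta,\qquad\|\beta(S)\|\le\sqrt{kK}\,k'\gamma,\qquad\|A_{ij}\|\le\sqrt{w_iw_j}\,K\delta .
\]
The Schur test with the vector $(\sqrt{w_j})_{j\in T}$ gives $\|A\|\le k'K\delta$. So $\lambda_-\ge1-k'K\delta$ and $\lambda_+\le1+k'K\delta$, and both claims follow.
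\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paving}]
Form $A$ on the set of all removable samples. As above, $I-A=\Lambda^{-1/2}(I-XX^\top)\Lambda^{-1/2}$ lies between $0$ and $KI$, so $\|A\|\le K$. The paving theorem \cite[Theorem 6.1]{MSS15} says that for $0<\epsilon<1$, the indices of a symmetric matrix $A$ with zero diagonal can be split into $O(\epsilon^{-4})$ classes whose principal submatrices have norm at most $\epsilon\|A\|$. Take $\epsilon=\tau/K$. For $T$ inside a class, $\lambda_-\ge1-\tau$, and in particular $\NS(T)$ exists. Since $\RIF_i=r_ix_i/(1-\|x_i\|^2)=b_iY_i^\top$, we have $\ip{\nabla f,\RIF_i}=\alpha_ib_i$ and $\beta(S)=A_S(b_i)_{i\in S}$. Thus $M\le\frac\tau{1-\tau}\|\alpha\|\|b\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
It suffices to specify $g_i$ and $H_i\succeq0$ for $i\in T=[k]$, with $H_T\prec I$. We then add $N$ samples with Hessian $(I-H_T)/N$ and gradient $-g_T/N$, and set $\ell_i(\theta)=\ip{g_i,\theta}+\frac12\theta^\top H_i\theta$. This gives $\hat\theta=0$ and $H=I$. The leverage of an added sample tends to zero as $N\to\infty$, and so does every quantity in \eqref{eq:inc} that involves one. For large $N$, the parameters are therefore those of the first $k$ samples.

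\textbf{The Basic Construction.}
Let $s$ and $s(1+\nu)$ lie in $(0,1)$. Choose $x_1,\dots,x_k\in\R^k$ with Gram matrix $I-s(I+\frac\nu k\mathbf 1\mathbf 1^\top)$. They are linearly independent, so the numbers $\ip{\nabla f,x_i}$ can be prescribed freely by a linear $f$. Set $H_i=x_ix_i^\top$, $g_i=sx_i$ and $x_S=\sum_{i\in S}x_i$. Then $H_T\prec I$ and $(I-H_S)x_S=s(1+\nu|S|/k)x_S$, so
\begin{equation}\label{eq:gadget}
\NS(S)=\frac{x_S}{1+\nu|S|/k}.
\end{equation}

\textbf{Part (a).}
Take $\nu=k$ and $s=\frac1{2(k+1)}$, so that $K=k+1$. By \eqref{eq:gadget}, $\|\NS(S)\|\le\sqrt{|S|}/(1+|S|)\le\frac12$, and hence $\OPT(T)\le\frac12$. On the other hand, $\|x_T\|^2=k/2$, so
\[
\|\NS(T)-\RIF(T)\|=\Big(\frac12-\frac1{k+1}\Big)\sqrt{k/2}\ge\frac18\sqrt{k+1}.
\]
Theorem~\ref{thm:norm} now shows that $\OPT(T)>0$.

\textbf{Part (b).}
Put $\mu=\kappa-1$ and $\nu_l=\mu l^2/m^2$ for $1\le l\le m$. For $t\ge0$ and $z^2=-t$, let
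\[
R(t)=\cos\Big(2\sum_l\arctan\sqrt{\nu_lt}\Big)
=\frac12\Big(\prod_l\frac{1+\sqrt{\nu_l}z}{1-\sqrt{\nu_l}z}+\prod_l\frac{1-\sqrt{\nu_l}z}{1+\sqrt{\nu_l}z}\Big).
\]
The first form shows that $|R|\le1$, $R(0)=1$ and $R'(0)=-\mu(m+1)^2/2$. The second shows that $R$ is rational in $t$ and bounded at infinity, with simple poles at the points $-1/\nu_l$. Taking residues gives $R(t)=1+\sum_lc_lt/(1+\nu_lt)$, where
\[
|c_l|=2\nu_l\prod_{j\ne l}\frac{l+j}{|l-j|}=\nu_l\frac{(m+l)!}{l!\,l!\,(m-l)!}\le\mu9^m .
\]

Take the orthogonal direct sum of $m$ basic constructions, with $s=1/(2\kappa)$, $\nu=\nu_l$ and $\ip{\nabla f,x_i^{(l)}}=c_l/k$. Each of the $k$ samples has a component in every summand, and $X_i$ has the $m$ rows $x_i^{(l)\top}$. By \eqref{eq:gadget},
\[
\ip{\nabla f,\NS(S)}=R(|S|/k)-1,
\]
so $E_f\le1$. Also $\ip{\nabla f,\RIF(T)}=k(R(1/k)-1)\to R'(0)$ as $k\to\infty$. Choose $k\ge\max(2,\mu)$ large enough that
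\[
|\err(T)|\ge\mu(m+1)^2/2-3 .
\]

Here $\delta=s\mu/k$ and $K\le1/s$, so $k\delta K\le\mu$. The matrix $\Sigma$ is the direct sum of the matrices $(I+\frac{\nu_l}k\mathbf 1\mathbf 1^\top)/(1+\frac{\nu_l}k)$. Its condition number is $1+\mu=\kappa$, and $\lambda_-\ge\frac12$. The vectors $\alpha$ and $\beta(S)$ have at most $mk$ entries, bounded by $\mu9^m/(k\sqrt s)$ and $\mu\sqrt s$ respectively. Hence $M\le2m\mu^29^m$.

As $m\to\infty$, we have $M\ge|\err(T)|\to\infty$, and $E_f>0$ by Theorem~\ref{thm:scalar}. The function $E\mapsto E(5+\log(M/E))^2$ increases on $(0,M]$. Since $(\log 9)^2<5$, for large $m$
\[
\frac\mu{10}E_f\big(5+\log(M/E_f)\big)^2\le\frac\mu{10}(5+\log M)^2\le\frac{\mu m^2}2\le|\err(T)| .
\]

\textbf{Part (c).}
Take $s=1/K+\delta$, $\nu=-k\delta/s$ and $\ip{\nabla f,x_i}=\eta$. The Gram matrix has diagonal entries $1-1/K$ and off-diagonal entries $\delta$. So $C_\ell=s\sqrt{1-1/K}$, $\varepsilon=s\delta$ and $\gamma=s\delta K$. By \eqref{eq:gadget},
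\[
\err(T)=k\eta s\Big(\frac K{1-\zeta}-K\Big)=\frac{k(k-1)K\eta\gamma}{1-\zeta}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:slice}}

Put $s=\frac{n-k}{n-1}$. Since $2\le k\le n/2$, we have $s\ge\frac12$ and $0<1-s\le q\le k/n\le\frac12$. The following lemma takes the place of Markov's inequality.

\begin{lemma}\label{lem:slice}
Let $\rho$ have degree at most $2$, and norm at most $E$ on all $k$-sets. Put $\rho_0=\E\rho(T)$, and define $a_i$ by $\E[\rho(T)\mid i\in T]=\rho_0+sa_i$. Then $\sum_ia_i=0$, and $\|\sum_{i\in S}a_i\|\le32E$ whenever $|S|\le k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
The matrix $G_i=(1-q)(I-H_i)+qH_i$ commutes with $H_i$, and
\begin{equation}\label{eq:Gi}
\|G_i^{-1}\|\le\min(2K,1/q)\le\sqrt{2K/q}.
\end{equation}
Comparing eigenvalues gives $qH_iG_i^{-1}H_i\preceq\frac q{q+(1-q)/K}H_i$. Summing over $i$ shows that the matrix inverted in \eqref{eq:srif} is positive definite.

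\textbf{The Normal Equations.}
On $k$-sets a constant term can be absorbed into the scores, so every additive model has the form $e(T)=\sum_{i\in T}e_i$. Put $V_e=\sum_{i=1}^ne_i$ and $W_e=\sum_{i=1}^nH_ie_i$. We have $H_{-T}e(T)=\sum_{j\notin T}\sum_{l\in T}H_je_l$. Given $i\in T$, a term with $l=i\ne j$ is present with probability $s$. A term with $i,j,l$ distinct is present with probability $sq$. Summing these terms gives
\begin{equation}\label{eq:cond}
\E[H_{-T}e(T)\mid i\in T]=s\big(G_ie_i-qH_iV_e+q(V_e-W_e)\big).
\end{equation}

Let $u=\RIF^{(k)}$. The definition of $V$ says that $W_u=V$. Summing $G_iu_i=g_i+qH_iV$ over $i$ gives $(1-q)(V_u-W_u)+qW_u=qV$, so $V_u=V$ too. For $e=u$, the right side of \eqref{eq:cond} is therefore $sg_i$, which equals $\E[g_T\mid i\in T]$. Thus
\begin{equation}\label{eq:gal}
\E[H_{-T}(u(T)-\NS(T))\mid i\in T]=0\qquad\text{for all }i .
\end{equation}
Write $\mathcal E(F)=\E\|F(T)\|_{H_{-T}}^2$, and from now on let $e=L-u$. By \eqref{eq:gal},
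\[
\mathcal E(L-\NS)=\mathcal E(u-\NS)+\mathcal E(e).
\]
This proves the minimizing property, and shows that $\mathcal E(e)\le\E\|L(T)-\NS(T)\|^2$.

\textbf{The Mean-Square Bound.}
Take the inner product of \eqref{eq:cond} with $\frac kne_i$ and sum over $i$. With $Q=\sum_i\|H_i^{1/2}(V_e-e_i)\|^2$, this gives
\begin{equation}\label{eq:coer}
\mathcal E(e)=\frac{ks}n\Big((1-q)\sum_i\ip{e_i,(I-H_i)e_i}+qQ\Big)\ge\frac kn\Big(\frac1{4K}\sum_i\|e_i\|^2+\frac q2Q\Big).
\end{equation}
Since $\|V_e\|^2=\sum_i\|H_i^{1/2}V_e\|^2\le2Q+2\sum_i\|e_i\|^2$,
\[
\E\|e(T)\|^2=\frac kn\Big(s\sum_i\|e_i\|^2+(1-s)\|V_e\|^2\Big)\le\frac kn\Big(\frac32\sum_i\|e_i\|^2+2qQ\Big)\le6K\mathcal E(e).
\]
The triangle inequality now gives the factor $1+\sqrt{6K}\le4\sqrt K$.

\textbf{The Worst-Case Bound.}
Let $E=\max_T\|L(T)-\NS(T)\|$, and apply Lemma~\ref{lem:slice} to $\rho(T)=H_{-T}L(T)-g_T$. By \eqref{eq:gal}, the left side of \eqref{eq:cond} equals $\rho_0+sa_i$. Summing over $i$ and using $1+(n-2)q=k$ gives $V_e-W_e=\frac n{sk}\rho_0$. Substituting back,
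\[
z_i:=G_ie_i-qH_iV_e=a_i+\frac{1-2q}{sk}\rho_0 .
\]
Any sum of at most $k$ of the $z_i$ thus has norm at most $34E$. Fix $T$ and write
\[
e(T)=\sum_{i\in T}G_i^{-1}z_i+\Big(\sum_{i\in T}G_i^{-1}H_i\Big)qV_e .
\]
For the first term, use $(1-q)G_i^{-1}=I+(1-2q)H_iG_i^{-1}$. By Lemma~\ref{lem}(i), (iii) and \eqref{eq:Gi}, its norm is at most $2(34E+2K\cdot68E)\le340KE$.

For the second term, Lemma~\ref{lem}(i) and \eqref{eq:coer} give $\|W_e\|^2\le\sum_i\|e_i\|^2\le4KE^2/q$. Also $q\|V_e-W_e\|\le2E$. So $q\|V_e\|\le2E+2\sqrt{qK}E$. The matrix in parentheses has norm at most $\max_i\|G_i^{-1}\|$. By \eqref{eq:Gi}, the second term is at most $(4+2\sqrt2)KE\le7KE$. Altogether, $\|u(T)-\NS(T)\|\le E+347KE\le350KE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
On $k$-sets we can write $\rho=\rho_0+a+b$, where
\[
a(T)=\sum_{i\in T}a_i,\quad\sum_ia_i=0,\qquad b(T)=\sum_{\{i,j\}\subseteq T}b_{ij},\quad\sum_{j\ne i}b_{ij}=0\ \text{ for all }i .
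\]
To see this, subtract terms $c_i+c_j$ from the pair coefficients so that their row sums vanish. This is possible because $(n-2)I+\mathbf 1\mathbf 1^\top$ is invertible. The subtracted terms contribute the additive function $(k-1)\sum_{i\in T}c_i$. Then center the linear coefficients. Given $i\in T$, the mean of $b$ is $0$ and the mean of $a$ is $sa_i$, so these are the $a_i$ of the statement.

Consider the continuous-time chain that exchanges each $i\in T$ with each $j\notin T$ at rate $1/n$, and let $\mathcal G$ be its generator. Using $\sum_{j\notin T}a_j=-a(T)$ and $\sum_{l\in T,\,j\notin T}b_{lj}=-2b(T)$, we find
\[
\mathcal Ga=-a,\qquad\mathcal Gb=-\frac{2(n-1)}nb .
\]
Running the chain for time $\log4$ sends $\rho$ to $\tilde\rho=\rho_0+a/4+\omega b$, where $\omega=4^{-2(n-1)/n}\le1/8$ because $n\ge4$. Each value of $\tilde\rho$ is an average of values of $\rho$. From
\[
(1/4-\omega)a=\tilde\rho-\omega\rho-(1-\omega)\rho_0
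\]
we get $\|a(T)\|\le16E$. Finally, for $|S|\le k$ we have $\E[a(T)\mid T\supseteq S]=\frac{n-k}{n-|S|}\sum_{i\in S}a_i$, and the fraction is at least $\frac12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:logistic}}

\begin{proof}
If $E=0$, then $\Delta=\Delta^{\rm add}$, so assume $E>0$. The letter $C$ denotes absolute constants. Let $\sigma$ be the logistic function, $t_j=\ip{x_j,\hat\theta}$ and $p_j=\sigma(t_j)$. Let $H_0=I-\sum_{j=1}^nH_j\succeq0$ be the Hessian of the penalty. At $\hat\theta+v$, the leave-$S$-out loss has gradient
\begin{equation}\label{eq:grad}
-g_S+H_0v+\sum_{j\notin S}\chi_j(\ip{x_j,v})H_jv,\qquad
\chi_j(s)=\frac{\sigma(t_j+s)-\sigma(t_j)}{s\,\sigma'(t_j)}=\frac{(e^s-1)/s}{1-p_j+p_je^s}.
\end{equation}
Its Hessian is $H_0+\sum_{j\notin S}r_j(\ip{x_j,v})H_j$, where $r_j(s)=\sigma'(t_j+s)/\sigma'(t_j)$. Since $|\sigma''|\le\sigma'$, we have $e^{-|s|}\le r_j(s)\le e^{|s|}$.

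Let $\rho(S)$ be \eqref{eq:grad} at $v=L(S)$. The gradient vanishes at $v=\Delta(S)$, and the Hessian is at most $e^BI$ between these two points. So $\|\rho(S)\|\le e^BE$. Also $\rho(\emptyset)=0$.

\textbf{The Residual Has Nearly Low Degree.}
For complex $s$ with $|\mathrm{Im}\,s|\le1$, the last denominator in \eqref{eq:grad} has real part at least $\frac12\min(1,e^{\mathrm{Re}\,s})$. The numerator has modulus at most $\max(1,e^{\mathrm{Re}\,s})$. So $\chi_j$ is analytic there, with $|\chi_j(s)|\le2e^{|\mathrm{Re}\,s|}$.

We use Bernstein's theorem \cite[Theorem 8.2]{Tre13}. Suppose a function is analytic and bounded by $N$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Then its Chebyshev truncation of degree $l$ has error at most $2N\varrho^{-l}/(\varrho-1)$ on $[-1,1]$. Take $\varrho=1+1/B$. After scaling by $B$, this ellipse lies in $\{|\mathrm{Im}\,s|\le1,\ |\mathrm{Re}\,s|\le B+\frac12\}$. Each $\chi_j$ is therefore within $7Be^{B-l/(2B)}$ of a real polynomial of degree at most $l$ on $[-B,B]$.

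Substitute these polynomials into $\rho$. Since $\|L(S)\|\le M_\Delta+E$ and $\sum_jH_j\preceq I$, we obtain $\rho_l$ of degree at most $l+2$ with
\[
\|\rho(S)-\rho_l(S)\|\le\tau_l:=7Be^{B-l/(2B)}(M_\Delta+E).
\]
Let $m=\lceil2B\log(1+M_\Delta/E)\rceil$, so that $\tau_l\le7Be^BE\,e^{-(l-m)/(2B)}$ for $l\ge m$. Apply Lemma~\ref{lem}(ii) to each term of $\rho=\rho_m+\sum_{l\ge m}(\rho_{l+1}-\rho_l)$. For every $S\subseteq T$,
\[
\Big\|\sum_{i\in S}\rho(i)\Big\|\le2(m+2)^2(e^BE+\tau_m)+\sum_{l\ge m}4(l+3)^2\tau_l\le Z:=CB^4e^BE\log^2(e+M_\Delta/E).
\]

\textbf{From Residuals to Scores.}
For $i\in T$ put $e_i=L(i)-\Delta(i)$. Integrating the Hessian gives
\[
\rho(i)=J_ie_i,\qquad J_i=H_0+\sum_{j\ne i}c_{ij}H_j,
\]
where $c_{ij}$ is the average of $r_j$ between $\ip{x_j,\Delta(i)}$ and $\ip{x_j,L(i)}$. We have $J_i\succeq e^{-B}(I-H_i)\succeq e^{-B}K^{-1}I$. Lemma~\ref{lem}(iii) then gives $(\sum_i\|e_i\|^2)^{1/2}\le2e^BKZ$.

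Next, $|1-c_{ij}|\le e^B(|\ip{x_j,L(i)}|+|\ip{x_j,\Delta(i)}|)$. Split the sums over $i$ by sign, and use that $L$ and $\Delta^{\rm add}$ are $B$-bounded. This gives $\sum_{i\in T\setminus j}|1-c_{ij}|\le4Be^B$ for every $j$. With $b_j=\sum_{i\in T\setminus j}(1-c_{ij})e_i$,
\[
L(T)-\Delta^{\rm add}(T)=\sum_{i\in T}e_i=\sum_{i\in T}\rho(i)+\sum_{i\in T}H_ie_i+\sum_{j=1}^nH_jb_j .
\]
By Lemma~\ref{lem}(i) and Cauchy--Schwarz,
\[
\Big\|\sum_jH_jb_j\Big\|^2\le(4Be^B)^2\sum_j\sum_{i\in T}\|H_j^{1/2}e_i\|^2\le(4Be^B)^2\sum_{i\in T}\|e_i\|^2 .
\]
Bounding $\sum_iH_ie_i$ by Lemma~\ref{lem}(i) as well, we conclude that
\[
\|\Delta(T)-\Delta^{\rm add}(T)\|\le E+Z+(1+4Be^B)\,2e^BKZ\le CB^5e^{3B}KE\log^2(e+M_\Delta/E).
\]
The theorem follows because $B^5\le Ce^B$.
\end{proof}

\end{document}
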